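# Dimension Limits for Confidence Ellipsoids in Sketched Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang, Anitescu and Na estimate the limiting covariance of an online sketched Newton method by a weighted sample covariance of its iterates, and use it to build a confidence ellipsoid. We ask how many parameters this ellipsoid can handle. Let $n=t\beta_t$, where $t$ is the number of iterations and $\beta_t\propto t^{-\beta}$ is the stepsize, and let the dimension be $d=O(n)$. We prove that the coverage is asymptotically correct if and only if $d=o(n^{2/3})$, although the estimator is consistent whenever $d=o(n)$. The loss arises because the last iterate lies at the end of the trajectory used to studentize it. For the exact Newton method with $d$ proportional to $n$, the Wald statistic is inflated by an explicit factor that increases from $1$ to $2-\beta$. We also show that a radius computed from recent iterates restores the nominal coverage for all $d=O(n)$, including where the estimator is inconsistent. The results hold for Gaussian quadratic problems with any $\beta\in(1/2,1)$, and for general strongly convex problems when $d^6\beta_t\to0$.

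## 1 Introduction

Let $x^\star$ be the solution of
$$
\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x;\xi)],\tag{1}
$$
where $F$ is strongly convex and independent samples $\xi_1,\xi_2,\dots$ arrive one at a time. An online confidence region for $x^\star$ usually combines a central limit theorem with a recursive covariance estimator. For averaged stochastic gradient descent (SGD), such estimators were developed by Chen et al. (2020), Zhu et al. (2023) and Wei et al. (2026).

Na and Mahoney (2025) studied Newton methods whose linear systems are solved approximately by sketching. They proved that $(x_t-x^\star)/\sqrt{\beta_t}$ converges to $\mathcal N(0,\Xi)$, where $\Xi$ depends on the sketching distribution. Kuang, Anitescu and Na (2025) estimated $\Xi$ by
$$
\hat\Xi_t=\frac1t\sum_{i=1}^t\frac{(x_i-\bar x_t)(x_i-\bar x_t)^T}{\beta_i},\qquad \bar x_t=\frac1t\sum_{i=1}^tx_i.\tag{2}
$$
For fixed $d$, they obtained the error rate $n^{-1/2}$ with $n=t\beta_t$. They deduced that the ellipsoid
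$$
\mathcal E_t(\varrho)=\{x:\ (x_t-x)^T\hat\Xi_t^{-1}(x_t-x)/\beta_t\le \varrho\}\tag{3}
$$
has limiting coverage $1-q$ when $\varrho=\chi^2_{d,1-q}$. Later work treats accelerated sketching (Wang, Du and Na, 2026), random scaling (Du et al., 2026) and gradient averaging (Wang, Ye and Na, 2026). To our knowledge, all of these guarantees keep $d$ fixed.

The effective sample size $n$ is below $\sqrt t$, so it need not be much larger than $d$. The experiments of Kuang et al., which examine scalar intervals, have $n\approx514$ and $d$ up to $100$. How large can $d$ be before the joint region (3) fails?

Independent sampling suggests two conflicting answers. Given $n$ Gaussian observations, a new point has squared sample Mahalanobis distance near $d/(1-d/n)$, which diverges as $d$ approaches $n$. The observations themselves have average squared distance exactly $d$. The last iterate behaves in neither way, because it belongs to the sample but has correlated neighbors on one side only. We establish three results.

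**(a)** The statistic in (3) exceeds a $\chi^2_d$ variable by a term of order $d^2/n$, whose leading constant we compute for a general sketching distribution. This gives the sharp threshold $d\asymp n^{2/3}$.

**(b)** When $d\asymp n$, we find the limit of the statistic for the exact Newton method and for isotropic sketched problems. It is always less than $(2-\beta)d$.

**(c)** Changing only $\varrho$ gives asymptotically exact coverage throughout $d=O(n)$, at an additional cost of $O(d^2)$ per iteration.

| Dimension | $\hat\Xi_t$ consistent in spectral norm | Coverage, $\chi^2$ radius | Coverage, calibrated radius |
|---|---|---|---|
| $d\ll n^{2/3}$ | yes | $1-q$ | $1-q$ |
| $d\asymp n^{2/3}$ | yes | strictly between $0$ and $1-q$ | $1-q$ |
| $n^{2/3}\ll d\ll n$ | yes | $0$ | $1-q$ |
| $d\asymp n$ | no | $0$ | $1-q$ |

*Table 1: Limiting behavior of the estimator (2) and the ellipsoid (3).*

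**Structure of the paper:** Sections 2 and 3 give the method and the assumptions. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the appendices contain the proofs.

**Notation:** Limits are taken as $t\to\infty$. The dimension, the problem and the sketches may depend on $t$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $t$ or $d$. The norm $\|\cdot\|$ is Euclidean or spectral, and $M\asymp I$ means $cI\preceq M\preceq CI$. The standard normal distribution function is $\Phi$.

## 2 Online Sketched Newton Method

Fix $\beta\in(1/2,1)$ and $c_\beta\in(0,1]$, and let $\beta_i=c_\beta i^{-\beta}$. At step $i$ we draw i.i.d. sketching matrices $S_{i,1},\dots,S_{i,\tau}$, independently of everything else. Let $\Pi_{i,j}(B)$ be the orthogonal projector onto the range of $BS_{i,j}$, and put
$$
K_i(B)=I-\prod_{j=1}^\tau\big(I-\Pi_{i,j}(B)\big).
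$$
Applying $\tau$ sketch-and-project steps to the Newton system gives the update
$$
x_i=x_{i-1}-\beta_iK_i(B_{i-1})B_{i-1}^{-1}\nabla f(x_{i-1};\xi_i),\qquad B_i=\frac1i\sum_{k=1}^i\nabla^2f(x_{k-1};\xi_k).
$$
This is the method of Kuang et al. with deterministic stepsizes, whose index we have shifted by one. The exact Newton method corresponds to $S_{i,j}=I$.

Let $B^\star=\nabla^2F(x^\star)$ and $K=K_1(B^\star)$, and define
$$
\Omega=(B^\star)^{-1}\operatorname{Cov}(\nabla f(x^\star;\xi))(B^\star)^{-1},\qquad A=\mathbb EK,\qquad \Lambda=\mathbb E[K\Omega K^T].
$$
The matrix $A=I-(I-\mathbb E\Pi_{1,1}(B^\star))^\tau$ is symmetric, with eigenvalues $\sigma_1,\dots,\sigma_d\in[0,1]$. The limiting covariance solves $A\Xi+\Xi A=\Lambda$. The ellipsoid $\mathcal E_t(\varrho)$ contains $x^\star$ exactly when
$$
T_t:=(x_t-x^\star)^T\hat\Xi_t^{-1}(x_t-x^\star)/\beta_t\le\varrho .
$$
We set such statistics to $+\infty$ if the estimator is singular.

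## 3 Assumptions

The first assumption keeps the problem well conditioned as the dimension grows.

**Assumption 3.1.** We have $d\lesssim n$, $\|x_0-x^\star\|^2\lesssim d$, $\Omega\asymp I$ and $A\succeq cI$. The eigenvalues of $B_0$ and of every $\nabla^2f(x;\xi)$ lie in a fixed interval $[\gamma_H,\Upsilon_H]\subset(0,\infty)$.

Since $A\Omega A\preceq\Lambda\preceq4\|\Omega\|I$, it follows that $\Lambda\asymp I$ and $\Xi=\int_0^\infty e^{-sA}\Lambda e^{-sA}ds\asymp I$.

**Assumption 3.2.** One of the following holds.

**(G)** The loss is $f(x;\xi)=\frac12(x-\xi)^TB^\star(x-\xi)$ with $\xi\sim\mathcal N(x^\star,\Omega)$.

**(N)** The Hessian $\nabla^2F$ is $C$-Lipschitz, $\mathbb E\|\nabla f(x^\star;\xi)\|^4\lesssim d^2$, $\tau\lesssim d$, and $d^6\beta_t\to0$. Moreover, $\|I-\mathbb EK_1(B)\|\le\gamma_H/(4\Upsilon_H)$ whenever $\gamma_HI\preceq B\preceq\Upsilon_HI$.

Case (G) places no further condition on the sketches or on $\beta$. Case (N) allows nonlinear problems with non-Gaussian noise. Its conditions are dimension-uniform versions of those of Kuang et al., together with the two growth restrictions. The restriction $d^6\beta_t\to0$ is automatic if $\beta>6/7$, and it includes the critical dimension $n^{2/3}$ if $\beta>4/5$. Gaussian and uniform Kaczmarz sketching vectors satisfy the sketching conditions with $\tau$ a suitable multiple of $d$.

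Both assumptions are in force from now on.

## 4 Confidence Ellipsoids in Growing Dimension

### 4.1 The coverage threshold

**Theorem 4.1.** On a possibly enlarged probability space, there are $X_t\sim\chi^2_d$ and $b_t\asymp d^2/n$, with $b_t$ random only through the sketches, such that
$$
T_t=X_t+b_t+O_P(d/\sqrt n)+o_P(\sqrt d).
$$
If $d/n\to0$, then
$$
b_t=(1+o(1))\,\frac{1-\beta}{1+\beta}\cdot\frac1n\sum_{k,l=1}^d\frac1{\sigma_k+\sigma_l}.\tag{4}
$$

The leading term in (4) does not involve the noise covariance. The double sum is at least $d^2/2$, with equality only when the Newton systems are solved exactly. Comparing $b_t$ with the standard deviation $\sqrt{2d}$ of $X_t$ gives the threshold.

**Corollary 4.2.** Fix $q\in(0,1)$.

1. The coverage of $\mathcal E_t(\chi^2_{d,1-q})$ tends to $1-q$ if and only if $d^{3/2}/n\to0$.
2. If $b_t/\sqrt{2d}$ tends to a constant $\lambda\in(0,\infty]$, the coverage tends to $\Phi(\Phi^{-1}(1-q)-\lambda)$.
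3. We have $\|\hat\Xi_t-\Xi\|\to0$ in probability if and only if $d/n\to0$.

The proof compares squared Mahalanobis distances with the errors of estimating a stationary signal in white noise. An interior iterate $x_i$ corresponds to the smoothing error $\mathcal S(w)$ at signal-to-noise ratio $w=(i/t)^\beta/n$. The last iterate corresponds to the filtering error at ratio $1/n$, which is the average of $\mathcal S$ over $[0,1/n]$. The in-sample distances average to $d$, so
$$
d\approx\int_0^1\mathcal S(u^\beta/n)\,du,\qquad T_t\approx\int_0^1\mathcal S(u/n)\,du .
$$
Since $\mathcal S$ is decreasing and $u<u^\beta$, the second integral is the larger one. Equation (C.3) makes both approximations precise.

### 4.2 The proportional regime

For $\alpha>0$, let $\mu$ be the unique positive solution of the first equation below, and define $\theta_\beta$ by the second:
$$
\int_0^1\frac{\mu\,du}{\sqrt{1+\mu u^\beta}}=2\alpha,\qquad \theta_\beta(\alpha)=\frac{\sqrt{1+\mu}-1}{\alpha}.\tag{5}
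$$

**Theorem 4.3.**

1. If $A=\sigma I$ and $d/(\sigma n)\to\alpha\in(0,\infty)$, then $T_t/d\to\theta_\beta(\alpha)$ in probability. The function $\theta_\beta$ is strictly increasing, with limits $1$ at zero and $2-\beta$ at infinity.
2. If $A\Lambda=\Lambda A$, then $T_t\le(2-\beta)d+O_P(\sqrt d)$.

Part 1 covers the exact Newton method on every problem satisfying our assumptions. It also covers Gaussian and uniform Kaczmarz sketching vectors when $B^\star=I$, with $\sigma=1-(1-1/d)^\tau$. Part 2 covers standard Gaussian sketches whenever $\Omega$ commutes with $B^\star$, as in a correctly specified likelihood model. Indeed, sign symmetry then makes $A$ and $\Lambda$ diagonal in a common eigenbasis of $\Omega$ and $B^\star$.

**Remark 4.4.** Take $t=3\times10^5$, $\beta=0.505$, $c_\beta=1$, $d=100$, $\tau=10$ and $B^\star=I$, which are parameter values used by Kuang et al. Then $\alpha\approx2.03$ and $d\,\theta_\beta(\alpha)\approx122$. The predicted typical value of $T_t$ is thus close to the 95% critical value $124.3$. This is an evaluation of (5), not a simulation.

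### 4.3 A calibrated radius

Each earlier iterate was once the end of the trajectory. We therefore record, at step $j$, the observable statistic
$$
\tilde T_j=(x_j-\bar x_j)^T\hat\Xi_j^{-1}(x_j-\bar x_j)/\beta_j .
$$
This costs $O(d^2)$ operations, because $\hat\Xi_j^{-1}$ admits a low-rank update (Kuang et al., 2025, Appendix A). Let $m=\lceil tn^{-3/4}\rceil$, and let $\hat\varrho_t$ be the $\lceil(1-q)m\rceil$-th smallest of $\tilde T_{t-m+1},\dots,\tilde T_t$.

**Theorem 4.5.** For every $q\in(0,1)$, we have $\mathbb P(x^\star\in\mathcal E_t(\hat\varrho_t))\to1-q$.

The procedure requires no knowledge of $A$ or $\Lambda$, and it is the same for bounded $d$ and for $d\asymp n$.

### 4.4 Comparison with existing studies

The closest result is the fixed-dimensional coverage guarantee of Kuang et al. (2025). Corollary 4.2 determines how far it extends, and Theorem 4.5 gives valid regions beyond that range. Singh and Shukla (2026) address a related difficulty for averaged SGD, constructing simultaneous rectangles when there are fewer batches than parameters.

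The scale $d^{3/2}/n$ is familiar from likelihood ratio tests with independent data (Portnoy, 1988). Bai and Saranadasa (1996) studied Hotelling's statistic in proportional dimension, and Liu et al. (2015) obtained limiting spectra for sample covariances of linear time series. Our statistic also depends on the correlation between the matrix and the endpoint of the series, which its spectrum alone does not determine.

We use Gaussian integration by parts with the Poincaré inequality, a standard random matrix method (Pastur and Shcherbina, 2011). The relation between filtering and smoothing follows from the formulas of Wiener (1949) and Yovits and Jackson (1955). Guo et al. (2005) proved its averaged form for general signals. Calibration by statistics computed along one sample path is related to subsampling (Politis and Romano, 1994) and to conformal inference for time series (Chernozhukov et al., 2018). Blanchet et al. (2026) use subsampling for SGD with heavy-tailed noise.

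## 5 Conclusion and Future Work

The $\chi^2$ ellipsoid built from (2) loses its nominal coverage at dimension $(t\beta_t)^{2/3}$, well before the estimator loses consistency. Calibrating its radius extends validity to dimensions of order $t\beta_t$.

We have not determined the weakest growth condition for nonlinear problems, and the exponent $6$ in (N) comes from a crude coupling. Adaptive stepsizes, equality constraints and the range $d\gg t\beta_t$ are also not covered.

## Appendix A. Preparation Lemmas

Translate so that $x^\star=0$. Put $s_i=\sum_{k\le i}\beta_k$ and $L=\log^2t$. Let $\epsilon_i=i^{-a}$, where
$$
(1-\beta)/2<a<\min\{\beta/2,\ 3(1-\beta)/4\}.
$$
Then $\sqrt d\,\epsilon_tL\to0$ and $n^{-3/4}\lesssim\epsilon_t$. We call a quantity *negligible* if it is $O(t^{-p})$ for every $p$.

For fixed $c>0$ and $p\ge1$, we repeatedly use
$$
\beta_k\lesssim\beta_ie^{c(s_i-s_k)}\ \ (k\le i),\qquad\sum_{k\le t}\beta_ke^{-c|s_i-s_k|}\lesssim1,\qquad\sum_{k\le i}\beta_k^pe^{-c(s_i-s_k)}\lesssim\beta_i^{p-1}.\tag{A.1}
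$$
The first bound holds because $\beta_i\asymp s_i^{-\beta/(1-\beta)}$. The second is a Riemann sum bound, and the third follows from the first two. In particular, $t^{-1}\sum_{k\le t}e^{-c|s_i-s_k|}\lesssim1/n$. Also, $\beta_k/\beta_i=1+O(L/(i\beta_i))$ when $i\gtrsim t^{1/4}$ and $|s_k-s_i|\le3L$.

We work with the reference process
$$
e_0=0,\qquad e_i=(I-\beta_iK_i)e_{i-1}+\beta_iN_i\zeta_i,\qquad \zeta_i\overset{\text{iid}}\sim\mathcal N(0,I).
$$
Under (G), for $i>t_0:=\lceil\log^4t\rceil$, we take $K_i=K_i(B^\star)$, $N_i=K_i\Omega^{1/2}$ and $\zeta_i=\Omega^{-1/2}\xi_i$. In all other cases we take $(K_i,N_i)=(A,\Lambda^{1/2})$. Given its coefficients $(K_i,N_i)$, the process is centered, Gaussian and Markov. Set
$$
z_i=e_i/\sqrt{\beta_i},\qquad y_i=(e_i-\bar e_t)/\sqrt{\beta_i},\qquad R_{ki}=\mathbb E[z_kz_i^T\mid\text{coefficients}].
$$
For $s\ge0$ let $R(s)=e^{-sA}\Xi$ and $R(-s)=R(s)^T$. By the Lyapunov equation, the Fourier transform of $R$ is
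$$
\Psi(\omega)=(A+\mathrm i\omega I)^{-1}\Lambda(A-\mathrm i\omega I)^{-1}\asymp(1+\omega^2)^{-1}I .
$$

**Lemma A.1.** With probability tending to one, for all $i,k\le t$,
$$
\|R_{ki}\|\lesssim e^{-c|s_k-s_i|},\qquad\text{and}\qquad\|R_{ki}-R(s_k-s_i)\|\lesssim\epsilon_i\ \text{ if }i\ge t^{1/4}.
$$

Except in the proofs of Lemmas A.1 and A.3, we condition on coefficients in this event. We also let $\hat\Xi_j$, $T_t$ and $\tilde T_j$ denote the statistics of the reference process. Put $G=(\hat\Xi_t+I/t)^{-1}$.

**Lemma A.2.** The following hold, and remain true with any horizon $j\in[t/2,t]$ in place of $t$.

1. Replacing $z_k$ by $y_k$, or $z_i$ by $y_i$, or both, changes $\mathbb E[z_kz_i^T]$ by $O(1/n)$.
2. For a smooth function $\phi(z_t,y_1,\dots,y_t)$,
$$
\operatorname{Var}\phi\lesssim\mathbb E\|\nabla_{z_t}\phi\|^2+\frac tn\sum_k\mathbb E\|\nabla_{y_k}\phi\|^2 .
$$
3. We have $\hat\Xi_t\asymp I$ with probability at least $1-Ce^{-cn}$, and $\mathbb EG\asymp I$. For each fixed $p\ge1$, we have $\mathbb E\|G\|^p\lesssim1$, and the $L^p$ norms of $\|\hat\Xi_t-\Xi\|$ and $\|G-\Xi^{-1}\|$ are $O(\sqrt{d/n}+\epsilon_t)$.

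**Lemma A.3.** The iterates and the reference process can be coupled so that their versions of $\hat\Xi_j$ differ by $o_P(d^{-1/2})$, and their versions of $T_t$ and $\tilde T_j$ differ by $o_P(\sqrt d)$. Also $\|x_j-e_j\|/\sqrt{\beta_j}=o_P(d^{-1/2})$. The probability bounds are uniform over $j\in[t/2,t]$.

The last lemma concerns linear filtering. For a symmetric matrix $\Gamma\asymp I$, define
$$
\kappa(s)=\operatorname{Tr}(\Gamma R(s)),\qquad\psi(\omega)=\operatorname{Tr}(\Gamma\Psi(\omega))\asymp\frac d{1+\omega^2},\qquad\mathcal S(w)=\frac1{2\pi}\int_{\mathbb R}\frac{\psi}{1+w\psi}\,d\omega .
$$
Let $0<w\le1/n$, and let $\mathcal D$ be $\mathbb R$ or $(-\infty,0]$. Since $\kappa$ is a positive definite kernel, there is a unique $g\in L^2(\mathcal D)$ with
$$
g(s)+w\int_{\mathcal D}\kappa(s-u)g(u)\,du=\kappa(s),\qquad s\in\mathcal D.\tag{A.2}
$$
This is the normal equation for estimating, at time zero, a stationary Gaussian signal with covariance $\kappa$ observed on $\mathcal D$ in white noise of intensity $1/w$. The optimal filter is $wg$ and its mean squared error is $g(0)$. The formulas of Wiener and of Yovits and Jackson (see also Guo et al., 2005, equation (2)) state that
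$$
g(0)=\mathcal S(w)\ \text{ if }\mathcal D=\mathbb R,\qquad g(0)=\int_0^1\mathcal S(uw)\,du\ \text{ if }\mathcal D=(-\infty,0].\tag{A.3}
$$

**Lemma A.4.** We have $|g(s)|+|g'(s)|\lesssim de^{-c|s|}$ almost everywhere.

Further, let $\sqrt t\le i\le t$ and $wt\beta_i=1+O(\epsilon_i)$. If $\mathcal D=\mathbb R$, suppose also that $s_t-s_i\ge L$. Put $g_k=g(s_k-s_i)$ if $s_k-s_i\in\mathcal D\cap[-L,L]$ and $g_k=0$ otherwise, and let
$$
r_i=z_i-\frac1t\sum_kg_kz_k .
$$
Then, for every $k\le t$ with $s_k-s_i\in\mathcal D$,
$$
\operatorname{Tr}(\Gamma\,\mathbb E[z_kr_i^T])=g_k+O(d\epsilon_i).
$$
The error is negligible if $|s_k-s_i|>2L$.

## Appendix B. Proofs of Preparation Lemmas

### B.1 Proof of Lemma A.1

For $k\le i$, let $P_{ik}=\prod_{l=k+1}^i(I-\beta_lK_l)$ and $\bar P_{ik}=\prod_{l=k+1}^i(I-\beta_lA)$, with later factors on the left. Each factor is a contraction, because $\|I-K_l\|\le1$ and $\beta_l\le1$. Also $\|\bar P_{ik}\|\le e^{-c(s_i-s_k)}$. Telescoping gives the martingale sum
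$$
P_{ik}-\bar P_{ik}=\sum_{l=k+1}^i\beta_l\bar P_{il}(A-K_l)P_{l-1,k}.
$$
By the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, applied to dilations), a $d\times d$ martingale with increments bounded by $a_l$ has norm above $u$ with probability at most $2d\exp(-u^2/(8\sum a_l^2))$. Here $\sum a_l^2\lesssim\beta_i$ by (A.1). A union bound gives, with probability tending to one,
$$
\|P_{ik}-\bar P_{ik}\|\lesssim\sqrt{\beta_i\log t}\qquad\text{for all }k\le i\le t.\tag{B.1}
$$
The left side vanishes for $i\le t_0$, and the right side is $o(1)$ for $i>t_0$. Hence $\|P_{ik}\|\le1/2$ whenever $s_i-s_k\ge C$, and submultiplicativity gives $\|P_{ik}\|\lesssim e^{-c(s_i-s_k)}$. The first claim now follows from (A.1) and
$$
R_{ii}=\frac1{\beta_i}\sum_{l\le i}\beta_l^2P_{il}N_lN_l^TP_{il}^T,\qquad R_{ik}=\sqrt{\beta_k/\beta_i}\,P_{ik}R_{kk}\quad(k\le i).
$$

For the second claim, lags above $L$ contribute negligibly. On the remaining lags we make the following replacements in order.

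- Replace $P_{il}$ by $\bar P_{il}$, using (B.1).
- Replace $N_lN_l^T$ by its mean $\Lambda$. These matrices are independent and bounded, so Azuma's inequality bounds the change by $C\sqrt{\beta_i\log t}$, simultaneously in $i$.
- Replace $\bar P_{il}$ by $e^{-(s_i-s_l)A}$, ratios of stepsizes by $1$, and the resulting Riemann sum by $\Xi$.

The total error is $O(L^2\sqrt{\beta_i}+L^2/(i\beta_i))$, which is $O(\epsilon_i)$ for $i\gtrsim t^{1/4}$. ∎

### B.2 Proof of Lemma A.2

Write $\bar e_t=t^{-1}\sum_k\sqrt{\beta_k}z_k$. Lemma A.1, (A.1) and $2\sqrt{\beta_k\beta_l}\le\beta_k+\beta_l$ give
$$
\|\mathbb E[z_i\bar e_t^T]\|\lesssim\frac1{t\sqrt{\beta_t}},\qquad\|\mathbb E[\bar e_t\bar e_t^T]\|\lesssim\frac1t.
$$
Since $\beta_k\ge\beta_t$, this proves part 1. It follows that $\max_k\sum_i\|\mathbb E[y_ky_i^T]\|\lesssim t/n$, so the covariance matrix of $(y_1,\dots,y_t)$ has norm $O(t/n)$. Part 2 is then the Gaussian Poincaré inequality.

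For a unit vector $v$, the variable $v^T\hat\Xi_tv$ is the squared norm of a Gaussian vector whose covariance has trace $O(1)$ and norm $O(1/n)$. Bernstein's inequality and a $1/4$-net give, with probability at least $1-2e^{-u}$,
$$
\|\hat\Xi_t-\mathbb E\hat\Xi_t\|\lesssim\sqrt{(d+u)/n}+(d+u)/n .
$$
Lemma A.1 and part 1 give $\|\mathbb E\hat\Xi_t-\Xi\|\lesssim\epsilon_t$. This proves the bound on $\hat\Xi_t-\Xi$, and shows that $\|\hat\Xi_t\|\le C$ with probability at least $1-2e^{-n}$.

For the smallest eigenvalue, choose an integer $N\asymp n$ with $N\ge2d$, and let $\ell=\lfloor t/(2N+2)\rfloor$. The interval $[t/2,t]$ contains $\ell$ disjoint progressions $i_0<\dots<i_N$ with spacing $\ell$. For each progression put
$$
Q=\beta_t^{-1}\sum_{k=1}^N\big(v^T(e_{i_k}-e_{i_{k-1}})\big)^2 .
$$
Differences are unaffected by centering, so $Nv^T\hat\Xi_tv$ is at least a constant times the average of these $\ell$ variables.

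Let $s=s_{i_k}-s_{i_{k-1}}\asymp1$. By the Markov property and Lemma A.1, the covariance of $z_{i_k}$ given the path up to $i_{k-1}$ is
$$
\Xi-e^{-sA}\Xi e^{-sA}+o(1)=\int_0^se^{-uA}\Lambda e^{-uA}du+o(1)\succeq cI .
$$
A Gaussian variable $Y$ with variance at least $c$ and any mean satisfies $\mathbb Ee^{-\lambda Y^2}\le(1+2c\lambda)^{-1/2}$. Successive conditioning and Jensen's inequality therefore give $\mathbb E\exp(-Nv^T\hat\Xi_tv/\delta)\le(C\delta)^{N/2}$ for $\delta\in(0,1)$. By Markov's inequality,
$$
\mathbb P(v^T\hat\Xi_tv\le\delta)\le(C\delta)^{N/2}.
$$
A $c\sqrt\delta$-net of the sphere has at most $(C/\sqrt\delta)^{N/2}$ points, so the union bound is $(C\sqrt\delta)^{N/2}$. Choose a small fixed $\delta$ and use $\|\hat\Xi_t\|\le C$ to pass from the net to the sphere. This gives $\hat\Xi_t\succeq(\delta/4)I$ with probability at least $1-Ce^{-cn}$.

The moment bounds follow from $\|G\|\le t$ and $G-\Xi^{-1}=G(\Xi-\hat\Xi_t-I/t)\Xi^{-1}$. Finally, Jensen's inequality gives $\mathbb EG\succeq(\mathbb E\hat\Xi_t+I/t)^{-1}\succeq cI$. ∎

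### B.3 Proof of Lemma A.3

Put $\delta_i=\mathbb E\|x_i-e_i\|^2/\beta_i$. It suffices to prove
$$
\frac1t\sum_{i\le t}\delta_i+\max_{t/2\le j\le t}\delta_j=o(1/d).\tag{B.2}
$$
Indeed, Cauchy–Schwarz and $j^{-1}\sum_{i\le j}\beta_i\lesssim\beta_j$ then give $\mathbb E\|\bar x_j-\bar e_j\|^2/\beta_j=o(1/d)$. Write each version of $\hat\Xi_j$ as $YY^T$, where the columns of $Y$ are the centered iterates divided by $\sqrt{j\beta_i}$. The two versions of $Y$ differ by $o_P(d^{-1/2})$ in Frobenius norm. By Lemma A.2, the two estimators and their inverses also differ by $o_P(d^{-1/2})$. The vectors in the quadratic forms have norm $O_P(\sqrt d)$ and differ by $o_P(d^{-1/2})$, which proves the lemma.

**Case (G).** For $i\le t_0$, contractivity and $\sum\beta_i^2<\infty$ give $\mathbb E\|x_i\|^2+\mathbb E\|e_i\|^2\lesssim d$. Afterwards, $x_i-e_i=P_{i,t_0}(x_{t_0}-e_{t_0})$. Since
$$
\mathbb E[(I-\beta_iK_i)^T(I-\beta_iK_i)]\preceq(1-c\beta_i+4\beta_i^2)I,
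$$
we get $\mathbb E\|x_i-e_i\|^2\lesssim de^{-c(s_i-s_{t_0})}$. The left side of (B.2) is thus $O(dt_0^2/t)$. This is $o(1/d)$ because $d^2\lesssim t^{2-2\beta}$ and $\beta>1/2$.

**Case (N).** We first follow the moment argument of Kuang et al., tracking the dimension. Let $\mathbb E_{i-1}$ denote expectation given the past. Put $\Delta_i=(x_i-x_{i-1})/\beta_i$ and $D_i=F(x_i)-F(0)\asymp\|x_i\|^2$. The assumptions give
$$
\mathbb E_{i-1}[\nabla F(x_{i-1})^T\Delta_i]\le-cD_{i-1},\qquad\mathbb E_{i-1}\|\Delta_i\|^4\lesssim D_{i-1}^2+d^2 .
$$
Squaring $0\le D_i\le D_{i-1}+\beta_i\nabla F(x_{i-1})^T\Delta_i+C\beta_i^2\|\Delta_i\|^2$ and applying Young's inequality yields
$$
\mathbb ED_i^2\le(1-c\beta_i+C\beta_i^3)\mathbb ED_{i-1}^2+Cd^2\beta_i^3 .
$$
Hence $\mathbb E\|x_i\|^4\lesssim d^2\beta_i^2$. The martingale part of $B_i-B^\star$ has fourth moment $O(d^2/i^2)$, by Burkholder's inequality in Frobenius norm. The remaining part has norm at most $Ci^{-1}\sum_{k<i}\|x_k\|$. Therefore $\mathbb E\|B_i-B^\star\|^4\lesssim d^2\beta_i^2$.

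For $B,B'\succeq\gamma_HI$, each unit vector in the range of $BS$ is within $\|B-B'\|/\gamma_H$ of the range of $B'S$, and conversely. Thus $\|K_i(B)-K_i(B')\|\lesssim\tau\|B-B'\|$. Define
$$
\vartheta_i=-K_i(B^\star)(B^\star)^{-1}\nabla f(0;\xi_i),\qquad u_i=\Delta_i+Ax_{i-1}-\vartheta_i .
$$
The $\vartheta_i$ are i.i.d. and centered, with covariance $\Lambda$. The remainders satisfy
$$
\|u_i\|\lesssim\|x_{i-1}\|+\tau\|B_{i-1}-B^\star\|\,\|\nabla f(0;\xi_i)\|,
$$
$$
\|\mathbb E_{i-1}u_i\|\lesssim(\tau\|B_{i-1}-B^\star\|+\|x_{i-1}\|)\|x_{i-1}\|.
$$
Their second moments are $O(d^4\beta_i)$ and $O(d^4\beta_i^2)$, respectively. Now
$$
x_i-e_i=\bar P_{i0}x_0+\sum_{k\le i}\beta_k\bar P_{ik}u_k+\sum_{k\le i}\beta_k\bar P_{ik}(\vartheta_k-\Lambda^{1/2}\zeta_k).\tag{B.3}
$$
The first two terms have second moment $O(d^4\beta_i^2)$. This follows from (A.1), using orthogonality for $u_k-\mathbb E_{k-1}u_k$ and Minkowski's inequality for $\mathbb E_{k-1}u_k$.

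For the last term we use Bonis (2020, Theorem 1). It implies that the normalized sum of $\ell$ i.i.d. centered vectors $X$ with identity covariance is within squared $W_2$ distance $C\sqrt d\,\mathbb E\|X\|^4/\ell$ of $\mathcal N(0,I)$. Couple the $\vartheta_k$ and $\zeta_k$ independently on consecutive blocks of length $\ell$, so that each block sum of $\vartheta_k-\Lambda^{1/2}\zeta_k$ has second moment $O(d^{5/2})$. The partial sums $Z_i=\sum_{k\le i}(\vartheta_k-\Lambda^{1/2}\zeta_k)$ then satisfy
$$
\mathbb E\|Z_i-Z_{k-1}\|^2\lesssim(i-k)d^{5/2}/\ell+\ell d\qquad(\ell\ge d).
$$
Put $J_k=\beta_k\bar P_{ik}$ and $J_0=0$. The last term of (B.3) equals $\sum_{k\le i}(J_k-J_{k-1})(Z_i-Z_{k-1})$, and $\|J_k-J_{k-1}\|\lesssim\beta_k^2e^{-c(s_i-s_k)}$. Minkowski's inequality, (A.1) and $i-k\le(s_i-s_k)/\beta_i$ now give
$$
\delta_i\lesssim d^4\beta_i+d^{5/2}/\ell+\ell d\beta_i .
$$
Taking $\ell=\lceil d\beta_t^{-1/2}\rceil$ proves (B.2), because $d^6\beta_t\to0$. ∎

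### B.4 Proof of Lemma A.4

We have $|\kappa(s)|+|\kappa'(s)|\lesssim de^{-c|s|}$ and $wd\lesssim1$. The operator on the left of (A.2) is at least the identity. Following Combes and Thomas (1973), conjugate it by multiplication by $e^{\eta\min(|s|,N)}$. By Schur's test, this changes it in norm by at most
$$
C\int e^{-c|s|}(e^{\eta|s|}-1)\,ds,
$$
which is at most $1/2$ for a small fixed $\eta>0$. Letting $N\to\infty$ gives $\|e^{\eta|s|}g\|_{L^2}\lesssim d$. Applying Cauchy–Schwarz in (A.2) and in its derivative gives the pointwise bounds.

In particular, $t^{-1}\sum_l|g_l|\lesssim d/n\lesssim1$. By Lemma A.1,
$$
\operatorname{Tr}(\Gamma\,\mathbb E[z_kr_i^T])=\kappa(s_k-s_i)-\frac1t\sum_lg_l\,\kappa(s_k-s_l)+O(d\epsilon_i).
$$
Where $g_l\ne0$, we have $1/t=w\beta_l(1+O(\epsilon_i))$. The sum is therefore a Riemann sum, with mesh $O(\beta_i)$, for the integral in (A.2) at $s=s_k-s_i$. Its error is $O(d\epsilon_i)$ by the derivative bounds, and the truncated tails are negligible. Equation (A.2) gives the claim. If $|s_k-s_i|>2L$, every term is negligible by exponential decay. ∎

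## Appendix C. Proofs of Section 4

By Lemma A.3, expansions of the reference statistics up to $o_P(\sqrt d)$ also hold for the actual statistics.

### C.1 Proof of Theorem 4.1

Take $\Gamma=\mathbb EG$ in the definitions of $\psi$ and $\mathcal S$.

**Part 1: Expected Mahalanobis distances.** We treat two cases together.

- *Interior:* $i\ge\sqrt t$, $s_t-s_i\ge L$, $p=y_i$ and $\mathcal D=\mathbb R$.
- *Endpoint:* $i=t$, $p=z_t$ and $\mathcal D=(-\infty,0]$.

Let $w=1/(t\beta_i)$, take $g_k$ from Lemma A.4, and put
$$
r=p-\frac1t\sum_kg_ky_k,\qquad M_0=\mathbb E[pr^T],\qquad M_k=\mathbb E[y_kr^T].
$$
Gaussian integration by parts, applied to the coordinates of $r$, gives
$$
\mathbb E[r^TGp]=\operatorname{Tr}(\Gamma M_0)-\frac1t\sum_k\mathbb E\big[\operatorname{Tr}(GM_k)\,y_k^TGp+y_k^TGM_k^TGp\big].
$$
Substituting the definition of $r$, and writing $\rho_k=\operatorname{Tr}(GM_k)-g_k$, we obtain
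$$
\mathbb E[p^TGp]=\operatorname{Tr}(\Gamma M_0)-\frac1t\sum_k\mathbb E[\rho_k\,y_k^TGp]-\frac1t\sum_k\mathbb E[y_k^TGM_k^TGp].\tag{C.1}
$$
By Lemmas A.2 and A.4, the first term is $g(0)+O(d\epsilon_i+d/n)$. Together with Lemma A.1, these lemmas also give $\|M_k\|\lesssim e^{-c|s_k-s_i|}+1/n$. Hence the last term is $O(d/n)$.

For the middle term, the same lemmas give
$$
|\mathbb E\rho_k|\lesssim d\epsilon_i\mathbf 1_{\{|s_k-s_i|\le2L\}}+d/n .
$$
The indicator is nonzero for a fraction $O(L/n)$ of the indices. Since $\nabla_{y_l}\rho_k=-t^{-1}G(M_k+M_k^T)Gy_l$, Lemma A.2 gives $\operatorname{Var}\rho_k\lesssim\|M_k\|^2d/n$. Consequently
$$
\frac1t\sum_k\mathbb E\rho_k^2\lesssim\frac{d^2\epsilon_i^2L}n+\frac{d^2}{n^2}.
$$
On the other hand, $t^{-1}\sum_k(y_k^TGp)^2=p^TG\hat\Xi_tGp\le p^TGp$, which has mean $O(d)$. Cauchy–Schwarz in (C.1) therefore yields
$$
\mathbb E[p^TGp]=g(0)+O(d\epsilon_iL+d^{3/2}/n).\tag{C.2}
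$$

**Part 2: The trace identity.** We have $t^{-1}\sum_iy_i^TGy_i=d-t^{-1}\operatorname{Tr}G$. The indices that are not interior form a fraction $O(\epsilon_t)$, and each has $\mathbb E[y_i^TGy_i]\lesssim d$. Moreover, $t^{-1}\sum_i\epsilon_i\lesssim\epsilon_t$, the function $\mathcal S$ is decreasing and $O(d)$, and $1/(t\beta_i)=(i/t)^\beta/n$. Thus (C.2) and (A.3) give
$$
d=\int_0^1\mathcal S(u^\beta/n)\,du+O(\eta_t),\qquad\mathbb E[z_t^TGz_t]=\int_0^1\mathcal S(u/n)\,du+O(\eta_t),\tag{C.3}
$$
where $\eta_t=d\epsilon_tL+d^{3/2}/n=o(\sqrt d)+O(d/\sqrt n)$.

Define $b_t$ as the second integral minus the first:
$$
b_t=\frac1{2\pi n}\int_0^1\!\!\int_{\mathbb R}\frac{(u^\beta-u)\,\psi^2}{(1+u\psi/n)(1+u^\beta\psi/n)}\,d\omega\,du .
$$
Since $\psi\asymp d/(1+\omega^2)$ and $d\lesssim n$, we have $b_t\asymp d^2/n$.

If $d/n\to0$, the denominator tends to one uniformly and $\|\Gamma-\Xi^{-1}\|\to0$. Then $\psi=(1+o(1))\psi_0$ uniformly, where $\psi_0$ is the Fourier transform of $\operatorname{Tr}(\Xi^{-1}R(s))=\sum_ke^{-\sigma_k|s|}$. Plancherel's identity gives
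$$
\frac1{2\pi}\int\psi_0^2\,d\omega=2\sum_{k,l}\frac1{\sigma_k+\sigma_l}.
$$
Together with $\int_0^1(u^\beta-u)\,du=\frac{1-\beta}{2(1+\beta)}$, this proves (4).

**Part 3: Fluctuations.** Let $\phi=z_t^T(G-\Xi^{-1})z_t$. Its gradients are
$$
\nabla_{z_t}\phi=2(G-\Xi^{-1})z_t,\qquad\nabla_{y_k}\phi=-\frac2t(y_k^TGz_t)Gz_t .
$$
Lemma A.2 and $t^{-1}\sum_k(y_k^TGz_t)^2\le z_t^TGz_t$ give $\operatorname{Var}\phi\lesssim d^2/n+d\epsilon_t^2$.

The variable $X_t=z_t^TR_{tt}^{-1}z_t$ has law $\chi^2_d$, and $z_t^T\Xi^{-1}z_t=(1+O(\epsilon_t))X_t$. By (C.3), $\mathbb E\phi=b_t+O(\eta_t)$. Finally, $T_t=z_t^TGz_t+O_P(d/t)$. Combining these estimates proves the expansion. Outside the event of Lemma A.1, let $X_t$ be an independent $\chi^2_d$ variable and let $b_t$ be the leading term of (4). ∎

### C.2 Proof of Corollary 4.2

If $d^{3/2}/n\to0$, then $T_t=X_t+o_P(\sqrt d)$. The distribution functions of $\chi^2_d/\sqrt d$ are uniformly equicontinuous over $d\ge1$, so the coverage tends to $1-q$.

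Suppose $b_t/\sqrt{2d}\to\lambda\in(0,\infty)$. Then $d\asymp n^{2/3}$, so $d\to\infty$ and the remainder in Theorem 4.1 is $o_P(\sqrt d)$. The central limit theorem for $X_t$ gives the stated limit. If $\lambda=\infty$, the coverage tends to zero because $T_t-d-b_t=O_P(\sqrt d)$. Whenever $d^{3/2}/n\not\to0$, one of these two cases holds along a subsequence, by Theorem 4.1. This proves parts 1 and 2.

Consistency for $d/n\to0$ follows from Lemmas A.2 and A.3. Along a subsequence with $d\asymp n$, consistency would imply $T_t/d\to1$, contradicting $b_t\asymp d$. ∎

### C.3 Proof of Theorem 4.3

By the proof of Theorem 4.1,
$$
d=\int_0^1\mathcal S(v/n)h(v)\,dv+O(\sqrt d),\qquad T_t=\int_0^1\mathcal S(v/n)\,dv+O_P(\sqrt d),\tag{C.4}
$$
where we substituted $v=u^\beta$ in the first integral, and $h(v)=\beta^{-1}v^{1/\beta-1}$ is strictly increasing.

If $A=\sigma I$, then $\psi=2\sigma\operatorname{Tr}(\Gamma\Xi)/(\sigma^2+\omega^2)$. With $\mu_t=2\operatorname{Tr}(\Gamma\Xi)/(\sigma n)$, integration gives
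$$
\mathcal S(v/n)=\frac{\sigma n\mu_t}{2\sqrt{1+\mu_tv}} .
$$
The integral in (5) increases continuously and strictly from $0$ to $\infty$ with $\mu$. The first relation in (C.4) therefore forces $\mu_t\to\mu$, and the second gives $T_t/d\to\theta_\beta(\alpha)$.

The number $1/\theta_\beta(\alpha)$ is the mean of $h$ under the density on $(0,1)$ proportional to $(1+\mu v)^{-1/2}$. Increasing $\mu$ multiplies this density by a strictly decreasing function of $v$, so the mean strictly decreases. As $\mu\to0$ and $\mu\to\infty$, the density tends to $1$ and to $\frac12v^{-1/2}$. The corresponding means are $1$ and $1/(2-\beta)$. This proves part 1.

If $A$ and $\Lambda$ commute, then $\omega^2\psi(\omega)=\operatorname{Tr}(\Gamma\Lambda\,\omega^2(A^2+\omega^2I)^{-1})$ is nondecreasing in $|\omega|$. Hence
$$
\sqrt w\,\mathcal S(w)=\frac1{2\pi}\int\frac{w\psi(\sqrt w\,\omega)}{1+w\psi(\sqrt w\,\omega)}\,d\omega
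$$
is nondecreasing in $w$. Apply Chebyshev's integral inequality to $\sqrt v\,\mathcal S(v/n)$ and $h(v)$ under the density $\frac12v^{-1/2}$. It gives
$$
\int_0^1\mathcal S(v/n)h(v)\,dv\ge\frac1{2-\beta}\int_0^1\mathcal S(v/n)\,dv,
$$
and part 2 follows from (C.4). ∎

### C.4 Proof of Theorem 4.5

Let $j$ range over $(t-m,t]$. All probability bounds below are uniform in $j$. Put
$$
t_1=t-2m,\qquad\mathcal F=\sigma(e_1,\dots,e_{t_1}),\qquad V=\frac{t_1}t\hat\Xi_{t_1},\qquad\delta=dn^{-3/4}.
$$
Then $\delta+\sqrt\delta=o(\sqrt d)$. By Lemma A.2 we may work on the $\mathcal F$-measurable event $V\asymp I$.

Apply Lemma A.4 at index $j$ with $\Gamma=V^{-1}$, $w=1/n$ and $\mathcal D=(-\infty,0]$. This is allowed because $wt\beta_j=1+O(n^{-3/4})$. The function $g$ is $\mathcal F$-measurable and does not depend on $j$.

**Part 1: Conditional moments.** For $k>t_1$ we have $\mathbb E[z_k\mid\mathcal F]=R_{k,t_1}R_{t_1,t_1}^{-1}z_{t_1}$. The residual $r_j$ involves only indices with $s_k-s_{t_1}\ge n^{1/4}-L$. Its conditional mean is therefore negligible relative to $\|z_{t_1}\|$. Its conditional covariances with the $z_k$ differ negligibly from the unconditional ones computed with $g$ held fixed.

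Put $\nu=\Gamma r_j$ and $\rho_k=z_k^T\nu-g_k$ for $t_1<k\le j$. Lemma A.4 bounds the conditional mean of $\rho_k$, and the variance formula for Gaussian bilinear forms bounds its conditional variance. They give
$$
\mathbb E[\rho_k^2\mid\mathcal F]\lesssim d^2\epsilon_t^2+d+\|z_{t_1}\|^2,\qquad\text{hence}\qquad\frac1t\sum_{t_1<k\le j}\rho_k^2=O_P(\delta).\tag{C.5}
$$

**Part 2: Centering.** Write
$$
M:=\frac jt\hat\Xi_j=V+W+E,\qquad W=\frac1t\sum_{t_1<k\le j}z_kz_k^T .
$$
Expanding the squares in (2) shows that $E$ is a linear combination, with bounded coefficients, of outer products of the four vectors
$$
v_1=\frac{\bar e_{t_1}}{\sqrt{\beta_t}},\quad v_2=\frac{\sqrt{\beta_t}}t\sum_{k\le t_1}\frac{e_k-\bar e_{t_1}}{\beta_k},\quad v_3=\frac{\bar e_j-\bar e_{t_1}}{\sqrt{\beta_t}},\quad v_4=\frac{\sqrt{\beta_t}}t\sum_{t_1<k\le j}\frac{e_k}{\beta_k}.
$$
By Lemma A.1 and (A.1), the squared norms of $v_1,v_2$ are $O_P(d/n)$, and those of $v_3,v_4$ are $O_P(dn^{-7/4})$.

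For $l=1,2$, the vector $\Gamma v_l$ is $\mathcal F$-measurable, so Part 1 gives $(\nu^Tv_l)^2=O_P(d/n)$. For $l=3,4$, Cauchy–Schwarz and $\|\nu\|^2=O_P(d)$ give $(\nu^Tv_l)^2=O_P(\delta)$. Therefore
$$
|\nu^TE\nu|+\|E\nu\|^2=O_P(\delta).\tag{C.6}
$$
Also $\|M^{-1}\|=O_P(1)$ by Lemma A.2, and $\|W\|=O_P(1)$ because $W\preceq M-E$.

**Part 3: Reduction to a quadratic form.** For any vector $p$,
$$
p^TM^{-1}p=2\nu^Tp-\nu^TM\nu+(M\nu-p)^TM^{-1}(M\nu-p).
$$
The definitions of $r_j$ and $\rho_k$ give, with sums over $t_1<k\le j$,
$$
(V+W)\nu-z_j=\frac1t\sum_k\rho_kz_k,
$$
$$
2\nu^Tz_j-\nu^T(V+W)\nu=r_j^T\Gamma r_j+\frac1t\sum_kg_k^2-\frac1t\sum_k\rho_k^2 .
$$
The vector in the first of these identities has squared norm at most $\|W\|\,t^{-1}\sum_k\rho_k^2$.

For $T_t$ take $j=t$ and $p=z_t$. For $\tilde T_j$ take $p=z_j-\sqrt{\beta_t/\beta_j}\,(v_1+v_3)$. By (C.5), (C.6) and $j/t=1+O(n^{-3/4})$, each statistic equals
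$$
r_j^T\Gamma r_j+\frac1t\sum_kg_k^2+O_P(\delta+\sqrt\delta).
$$

The Riemann sum argument of Lemma A.4 gives $t^{-1}\sum_kg_k^2=n^{-1}\int_{\mathcal D}g^2+O(d\epsilon_t)$ and $\operatorname{Cov}(r_j\mid\mathcal F)=\Sigma+O(\epsilon_t)$, where
$$
\Sigma=\frac1{2\pi}\int_{\mathbb R}\Big|1-\frac1n\int_{\mathcal D}g(s)e^{\mathrm i\omega s}ds\Big|^2\,\Psi(\omega)\,d\omega .
$$
By Lemma A.4 and integration by parts, the term subtracted from $1$ is $O(1/(1+|\omega|))$. Hence $\Sigma\asymp I$. Let $Z_j=\operatorname{Cov}(r_j\mid\mathcal F)^{-1/2}(r_j-\mathbb E[r_j\mid\mathcal F])$, which is standard Gaussian given $\mathcal F$, and put
$$
Q_j=Z_j^T\Sigma^{1/2}\Gamma\Sigma^{1/2}Z_j+\frac1n\int_{\mathcal D}g^2 .
$$
We have shown that
$$
\tilde T_j=Q_j+o_P(\sqrt d),\qquad T_t=Q_t+o_P(\sqrt d).\tag{C.7}
$$
By Lemma A.3, (C.7) also holds for the actual iterates.

**Part 4: The empirical quantile.** Given $\mathcal F$, the $Q_j$ have a common continuous distribution function $H$ and variance of order $d$. The inequality of Carbery and Wright (2001) states that a quadratic polynomial $Q$ in Gaussian variables satisfies
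$$
\sup_x\mathbb P\big(|Q-x|\le\varepsilon\sqrt{\operatorname{Var}Q}\big)\le C\sqrt\varepsilon .
$$
With $U_j=H(Q_j)$, which is conditionally uniform on $(0,1)$, (C.7) therefore gives
$$
H(\tilde T_j)=U_j+o_P(1),\qquad H(T_t)=U_t+o_P(1).
$$

If $|s_j-s_l|>3L$, the conditional cross-covariance of $Z_j$ and $Z_l$ is negligible. Their joint Gaussian law is then within $o(1)$ of the product law in total variation. The remaining pairs form a fraction $O(Ln^{-1/4})=o(1)$ of all pairs.

By Chebyshev's inequality, the empirical distribution of the $U_j$ converges in probability to the uniform law. The same holds for the $H(\tilde T_j)$, because $m^{-1}\sum_j|H(\tilde T_j)-U_j|\to0$ in probability. Since $H$ is nondecreasing, $H(\hat\varrho_t)\to1-q$ in probability. Finally,
$$
\mathbb P\big(H(T_t)<H(\hat\varrho_t)\big)\le\mathbb P(T_t\le\hat\varrho_t)\le\mathbb P\big(H(T_t)\le H(\hat\varrho_t)\big),
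$$
and both bounds tend to $1-q$. ∎
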